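\documentclass[10pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\dist}{dist}
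\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Limiting Behavior of an Interior Point Method\\ for Optimal Experimental Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the limiting behavior of the interior point (IP) method of Lu and Pong for optimal experimental design, allowing singular optimal moment matrices and the failure of strict complementarity. We first remove the nonsingularity hypothesis from their convergence theorem. For criteria with a positive definite Hessian at the optimal information matrix, which include the A-, c-, D- and $p$th mean criteria, we then prove that the central path converges and identify its limit. Each weight is asymptotic to a positive multiple of $\mu^\alpha$, where $\mu$ is the barrier parameter and $\alpha\in\{0,\frac12,\frac34,\frac78,\ldots\}\cup\{1\}$ is given by an explicit recursion. The optimality gap divided by $\mu$ tends to the sum of these exponents. Furthermore, we find all possible accumulation points for each choice of inner tolerance. Finally, we show that the rates are attained, and that strict convexity of the criterion does not suffice for convergence.
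\end{abstract}

\section{Introduction}\label{intro}

In this paper, we are concerned with distributing experimental effort over $n$ design points whose Fisher information matrices $A_1,\ldots,A_n$ are positive semidefinite of order $m$ and have a positive definite sum. A design is a vector $w$ in the unit simplex $\Omega\subset\R^n$, and its moment matrix is
\[
\cM(w)=\sum_{i=1}^n w_iA_i .
\]
The parameters of interest are specified by a matrix $K\in\R^{m\times k}$ of rank $k$. They are estimable under the designs in $\Omega_K:=\{w\in\Omega:\range(K)\subseteq\range(\cM(w))\}$, and such a design has information matrix $\cC(w):=(K^T\cM(w)^\dagger K)^{-1}$, where $\dagger$ denotes the pseudoinverse. Given a criterion $\Psi$, an optimal design is a solution of
\begin{equation}\label{design}
f^*:=\inf_{w\in\Omega_K}F(w),\qquad F(w):=\Psi(\cC(w)).
\end{equation}
The classical choices are the following (see \cite[Chapter~6]{Puk}):
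\begin{enumerate}[(i)]
\item A-criterion $\Psi(U)=\tr(U^{-1})$;
\item c-criterion $\Psi(U)=1/U$, with $k=1$;
\item D-criterion $\Psi(U)=-\log\det U$;
\item $p$th mean criterion $\Psi(U)=\tr(U^p)$, with $p<0$.
\end{enumerate}
When $k<m$, it may happen that every optimal moment matrix is singular, and $F$ may then fail to be differentiable at the solutions.

Many algorithms for \eqref{design} are of first order. For example, Yu \cite{Yu} analyzed the multiplicative algorithm, and Zhao \cite{Zhao} proved global linear convergence of an away-step Frank--Wolfe method for D-optimal design. Lu and Pong \cite{LP} proposed an interior point (IP) method, which applies Newton's method to $F(w)-\mu\sum_i\log w_i$ as $\mu\downarrow0$. Their main theorem says that the accumulation points are optimal. It also says that they have maximum cardinality if the subproblems are solved to accuracy $O(\mu)$ and some optimal moment matrix is nonsingular. It provides neither convergence of the designs nor a rate.

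The limit of the central path has been widely studied for other problems. Monteiro and Zhou \cite{MZ} and Gra\~na Drummond and Peterzil \cite{GP} proved convergence for convex programs with analytic data, whereas Gilbert et al.\ \cite{GGK} showed that smoothness is not enough. The o-minimality argument of \cite{GP} can be adapted to show that the exact path has a limit for (i)--(iv), but it does not identify the limit or the rate. For monotone linear complementarity problems, the path is analytic in $\sqrt\mu$ \cite{SW}. For semidefinite programming (SDP), the limit need not be the analytic center \cite{HKR}. Basu and Mohammad-Nezhad \cite{BM} showed that the SDP path is analytic in some root of $\mu$, and this was recently extended to weighted paths in \cite{MST}. The closest explicit description that we know is due to da Cruz Neto et al.\ \cite{CFM}. For SDP, and for convex quadratically constrained problems written as SDP, they characterized the limit by a barrier problem and proved analyticity in $\mu^{1/4}$, \emph{assuming} that the degenerate primal and dual blocks are $O(\sqrt\mu)$. These SDP results concern a different barrier from that of \cite{LP}. Moreover, we shall see that the analogue of the $O(\sqrt\mu)$ assumption can fail for each of (i)--(iv).

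In this paper, we first show that the nonsingularity hypothesis in \cite{LP} is unnecessary. We then suppose that $\nabla^2\Psi$ is positive definite at the optimal information matrix, as is always the case for (i)--(iv). With no further condition on the $A_i$ or $K$, and without analyticity, we obtain the limit of the path, the exact order of every weight, and the exact leading coefficient of the optimality gap. The orders are $\mu$ and $\mu^{1-2^{-j}}$ for $0\le j\le d$. Here $d\le m-r+1$, where $r$ is the largest rank of an optimal moment matrix. The results cover inexact solutions of the subproblems, and they yield necessary and sufficient conditions on the inner tolerance.

Our analysis borrows two ideas. The recursion that defines the exponents is a form of facial reduction \cite{BW}, whose connection with the exponents $2^{-j}$ is familiar from the error bounds of Wang and Pang \cite{WP} and Sturm \cite{Sturm}. Rescaling a degenerate path so that the implicit function theorem applies is the approach of \cite{SW,CFM}. The main work here is to carry out this rescaling at all levels at once, and to prove that the resulting limit problem is always solvable and nondegenerate.

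The paper proceeds as follows. Subsection~\ref{sec:not} fixes notation, and Section~\ref{sec:IP} recalls the IP method and its known convergence properties. Section~\ref{sec:main} presents the main theorem, whose proof is in the appendix. In Section~\ref{sec:classical}, we specialize it to (i)--(iv) and show that it is sharp. Section~\ref{sec:counter} constructs a strictly convex criterion whose path does not converge, and Section~\ref{sec:end} concludes.

\subsection{Notations}\label{sec:not}

We write $\cS^k$ for the symmetric $k\times k$ matrices, $\cS^k_{++}$ for the positive definite ones, and $\succeq$, $\succ$ for the Loewner order. The function $\Psi$ is decreasing if $U\succeq U'$ implies $\Psi(U)\le\Psi(U')$. Matrices carry the inner product $\ip{X}{Y}=\tr(X^TY)$ and its norm $\|\cdot\|$. The all-ones vector is $e$, the coordinate vectors are $e_j$, and $w^{-1}$ is the entrywise reciprocal of $w$. The support of a vector is the set of indices of its nonzero entries, and its cardinality is the size of that set. We write $a=\Theta(b)$ if $a=O(b)$ and $b=O(a)$.

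\section{The IP method}\label{sec:IP}

In this section we recall the method of \cite{LP} and its convergence theorem. The following assumption is in force throughout the paper. It is \cite[Assumption~3.1]{LP} without the requirement that $\Psi$ be bounded below.

\begin{assumption}\label{A1}
On $\cS^k_{++}$, the criterion $\Psi$ is convex, decreasing and of class $C^2$. It tends to $+\infty$ along every bounded sequence whose smallest eigenvalues tend to zero.
\end{assumption}

Then $F$ is convex and bounded below (see \eqref{inf} below). Hence, for $\mu>0$ and $v\in\R^n$, the point
\[
w(\mu,v):=\argmin\Big\{F(w)-v^Tw-\mu\sum_{i=1}^n\log w_i:\ e^Tw=1,\ w>0\Big\}
\]
is well defined. It is the only positive $w\in\Omega$ such that
\begin{equation}\label{KKT}
\nabla F(w)+\lambda e=\mu w^{-1}+v\quad\text{for some }\lambda\in\R,
\end{equation}
and it is continuous in $(\mu,v)$ by the implicit function theorem. The curve $w(\mu,0)$ is the central path. Let $f_\mu$ denote $F(w)-\mu\sum_i\log w_i$ as a function of $w_1,\ldots,w_{n-1}$, with $w_n$ eliminated by $e^Tw=1$.

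\medskip
\noindent{\bf IP Method:}
\begin{itemize}
\item[1.] {\bf Start:} Choose a positive $w^0\in\Omega$, $\mu_1>0$, $\gamma\in(0,1)$ and a tolerance $\epsilon(\mu)>0$ that tends to zero with $\mu$.
\item[2.] {\bf For} $l=1,2,\ldots$, run Newton's method with a line search on $f_{\mu_l}$, starting from $w^{l-1}$, until $\|\nabla f_{\mu_l}\|\le\epsilon(\mu_l)$. Call the resulting design $w^l$ and set $\mu_{l+1}=\gamma\mu_l$.
\end{itemize}

Each inner loop is finite \cite[Proposition~3.2]{LP}, and $w^l=w(\mu_l,v^l)$, where $v^l$ is the final gradient with a zero appended. Allowing $v_n\ne0$ is only a notational convenience, because adding a multiple of $e$ to $v$ does not change $w(\mu,v)$. The main theorem of Lu and Pong \cite[Theorem~3.1]{LP} reads as follows.

\begin{proposition}\label{LPthm}
Let $\Psi$ be bounded below.
\begin{enumerate}[\rm(a)]
\item As $\mu\downarrow0$ and $v\to0$, we have $F(w(\mu,v))\to f^*$, and all accumulation points of $w(\mu,v)$ solve \eqref{design}.
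\item If also $v=O(\mu)$ and some optimal design has a positive definite moment matrix, then these accumulation points have maximum cardinality among optimal designs.
\end{enumerate}
\end{proposition}

This leaves open whether (b) holds in the singular case, whether the method selects a particular design, and how fast the redundant weights disappear. We answer these questions next.

\section{Limiting behavior for a class of convex optimality criteria}\label{sec:main}

In this section, we strengthen Proposition~\ref{LPthm}. Let $W^*$ be the optimal set of \eqref{design}. Most of our results use one more assumption.

\begin{assumption}\label{A2}
The Hessian $\nabla^2\Psi(C^*)$ is positive definite, where $C^*=\cC(w^*)$ for some $w^*\in W^*$.
\end{assumption}

\begin{remark}
\begin{enumerate}[\rm(a)]
\item The assumption concerns $\Psi$ rather than $F$. It does not imply that the optimal design or its moment matrix is unique, or that the latter is nonsingular.
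\item It implies $S^*:=-\nabla\Psi(C^*)\succ0$. Indeed, for $a\neq0$ the function $t\mapsto\Psi(C^*+taa^T)$ is convex and nonincreasing. If its derivative at $0$ were zero, it would be constant for $t\ge0$, contrary to the assumption.
\end{enumerate}
\end{remark}

Before proceeding, we collect some standard facts (see \cite[Chapter~3]{Puk}). Let $\cL:=\{L\in\R^{m\times k}:K^TL=I\}$, and put $L(w):=\cM(w)^\dagger K\cC(w)$ for $w\in\Omega_K$.

\begin{lemma}\label{GM}
Let $w\in\Omega$, $L\in\cL$ and $U\in\cS^k_{++}$.
\begin{enumerate}[\rm(a)]
\item If $w\in\Omega_K$, then $L(w)\in\cL$, $\cM(w)L(w)=K\cC(w)$ and
\[
L^T\cM(w)L=\cC(w)+(L-L(w))^T\cM(w)(L-L(w)).
\]
\item If $\cM(w)L=KU$, then $w\in\Omega_K$ and $\cC(w)=U$.
\item $\cM(w)\succeq KUK^T$ if and only if $w\in\Omega_K$ and $\cC(w)\succeq U$.
\item If $w>0$, then $\partial F(w)/\partial w_i=\ip{\nabla\Psi(\cC(w))}{L(w)^TA_iL(w)}$.
\end{enumerate}
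\end{lemma}
\begin{proof}
Write $X=\cM(w)$. Part (a) follows by expansion from $XX^\dagger K=K$. In (b), we have $K=XLU^{-1}$, so $K^TX^\dagger K=U^{-1}L^TXLU^{-1}=U^{-1}$. Both conditions in (c) express that $\big(\begin{smallmatrix}U^{-1}&K^T\\K&X\end{smallmatrix}\big)\succeq0$, by Schur complements. Part (d) is the chain rule.
\end{proof}

As observed in \cite{LP}, part (c) gives
\begin{equation}\label{inf}
F(w)=\min\{\Psi(U):U\succ0,\ \cM(w)\succeq KUK^T\}\qquad(w\in\Omega_K).
\end{equation}
The pairs $(w,U)\in\Omega\times\cS^k_{++}$ with $\cM(w)\succeq KUK^T$ form a bounded convex set. By Assumption~\ref{A1}, those that also satisfy $\Psi(U)\le a$ form a compact set. Thus $F$ is convex with compact level sets, and $W^*$ is nonempty, compact and convex. Let $B_0$ be the union of the supports of the optimal designs. The optimal designs of maximum cardinality then form the set
\[
W^\circ:=\{w\in W^*:w_i>0\text{ for all }i\in B_0\},
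\]
which is dense in $W^*$.

Under Assumption~\ref{A2}, we call $L\in\cL$ a \emph{certificate} if
\[
\sigma_i(L):=\ip{S^*}{C^*-L^TA_iL}\ge0,\qquad i=1,\ldots,n.
\]
The first two parts of the next proposition are a form of the general equivalence theorem \cite[Chapter~7]{Puk}. We give a proof that also yields an error bound.

\begin{proposition}\label{cert}
Suppose that Assumption~\ref{A2} holds.
\begin{enumerate}[\rm(a)]
\item A certificate exists.
\item For any certificate $L$, we have $W^*=\{w\in\Omega:\cM(w)L=KC^*\}$, and $\sigma_i(L)=0$ for $i\in B_0$.
\item There is $\kappa>0$ such that $\dist(w,W^*)^2\le\kappa(F(w)-f^*)$ for all $w\in\Omega_K$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\cU$ be the bounded convex set of all $U\succ0$ such that $KUK^T\preceq\cM(w)$ for some $w\in\Omega$. There is $\delta>0$ such that
\[
\Delta(U):=\Psi(U)-f^*+\ip{S^*}{U-C^*}\ge\delta\|U-C^*\|^2\qquad(U\in\cU).
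\]
This holds near $C^*$ by Taylor's theorem, and extends to $\cU$ by convexity and boundedness. Since $C^*$ minimizes $\Psi$ on $\cU$, we also have $\ip{S^*}{U-C^*}\le0$ on $\cU$. Hence $F(w)-f^*\ge\delta\|\cC(w)-C^*\|^2$.

Take $w=w(\mu,0)$. Convexity and \eqref{KKT} give $F(w)-f^*\le n\mu$, so $\cC(w)\to C^*$ and $S:=-\nabla\Psi(\cC(w))\to S^*$ as $\mu\downarrow0$. By \eqref{KKT} and Lemma~\ref{GM},
\[
\ip{S}{L(w)^TA_iL(w)}<\lambda=\ip{S}{\cC(w)}+n\mu\qquad\text{for all }i.
\]
As $S^*\succ0$ and $\sum_iA_i\succ0$, the matrices $L(w)$ remain bounded. Any accumulation point is a certificate, which proves (a).

For any certificate $L$ and any $w\in\Omega_K$, Lemma~\ref{GM}(a) gives
\[
F(w)-f^*=\Delta(\cC(w))+\sum_iw_i\sigma_i(L)+\ip{S^*}{(L-L(w))^T\cM(w)(L-L(w))}.
\]
All three terms are nonnegative. Therefore $\sigma_i(L)=0$ on $B_0$, and the norm of
\[
\cM(w)L-KC^*=\cM(w)(L-L(w))+K(\cC(w)-C^*)
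\]
is at most a constant times $\sqrt{F(w)-f^*}$. Together with Lemma~\ref{GM}(b), this proves (b). Part (c) follows from Hoffman's theorem \cite{Hof}, which bounds the distance to a nonempty polyhedron by a constant times the residual of its constraints.
\end{proof}

We now sort the design points into levels. Fix a certificate $L$. Given $B_0,\ldots,B_j$, let $\cR_j$ be the sum of the ranges of the $A_i$ with $i\in B_0\cup\cdots\cup B_j$, and define the polyhedral cone
\begin{equation}\label{cones}
\cZ_{j+1}:=\left\{z\in\R^n:\ \begin{array}{l}z\ge0,\quad\range(\cM(z)L)\subseteq\cR_j,\\ z_i=0\ \text{ if } i\in B_0\cup\cdots\cup B_j\text{ or }\sigma_i(L)>0\end{array}\right\}.
\end{equation}
Let $B_{j+1}$ be the union of the supports of the vectors in $\cZ_{j+1}$. The \emph{depth} $d$ is the smallest $j\ge0$ with $B_{j+1}=\emptyset$. The indices outside $B_0\cup\cdots\cup B_d$ form the set $B_\infty$. We put
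\[
\alpha_i:=1-2^{-j}\quad(i\in B_j,\ 0\le j\le d),\qquad\alpha_i:=1\quad(i\in B_\infty).
\]
If $j\ge1$ and $\cR_j=\cR_{j-1}$, then $\cZ_{j+1}\subseteq\cZ_j$, which forces $B_{j+1}=\emptyset$. Thus the spaces $\cR_0,\ldots,\cR_{d-1}$ increase strictly, and
\begin{equation}\label{depth}
d\le m-r+1,\qquad\text{where } r:=\dim\cR_0=\max_{w\in W^*}{\rm rank}\,\cM(w).
\end{equation}

We can now state the main theorem, which is proved in the appendix.

\begin{theorem}\label{main}
Under Assumption~\ref{A1} alone, the following holds.
\begin{enumerate}
\item[\rm(a)] For all $\mu>0$, $v\in\R^n$ and $w^*\in W^*$,
\[
F(w(\mu,v))-f^*+\mu\sum_{i=1}^n\frac{w_i^*}{w_i(\mu,v)}\le n\mu+2\|v\|_\infty .
\]
The accumulation points of $w(\mu,v)$ as $\mu\downarrow0$ lie in $W^*$ if $v\to0$, and in $W^\circ$ if $v=O(\mu)$.
\end{enumerate}
If Assumption~\ref{A2} also holds, then so do the following statements.
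\begin{enumerate}
\item[\rm(b)] For all $\mu>0$ and $v\in\R^n$, we have $\dist(w(\mu,v),W^*)^2\le\kappa(n\mu+2\|v\|_\infty)$.
\item[\rm(c)] There are continuous functions $\omega_i:[0,\infty)\times\R^n\to(0,\infty)$ such that
\[
w_i(\mu,v)=\mu^{\alpha_i}\,\omega_i\big(\mu^{2^{-d}},\,v/\mu\big),\qquad i=1,\ldots,n.
\]
If $\Psi$ is analytic near $C^*$, then each $\omega_i$ extends analytically to a neighborhood of each point $(0,\xi)$.
\item[\rm(d)] As $\mu\downarrow0$ and $v/\mu\to\xi\in\R^n$, the designs $w(\mu,v)$ converge to
\[
\bar w(\xi):=\argmin_{w\in W^\circ}\Big\{\vartheta(w)-\sum_{i\in B_0}\log w_i-\xi^Tw\Big\},
\]
where $\vartheta$ is the smooth convex function defined in \eqref{theta}. This function depends on $w$ only through $\cM(w)$, and it is constant if $d=0$.
\item[\rm(e)] As $\mu\downarrow0$ with $v=O(\mu)$,
\[
\frac{F(w(\mu,v))-f^*}{\mu}\ \longrightarrow\ \sum_{i=1}^n\alpha_i=n-\sum_{j=0}^d2^{-j}|B_j| .
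\]
\end{enumerate}
\end{theorem}

By part (c), the levels do not depend on the certificate used to compute them. The theorem also determines the effect of the inner tolerance.

\begin{corollary}\label{tol}
Suppose that Assumption~\ref{A2} holds. Let $\theta:=\limsup_{\mu\downarrow0}\epsilon(\mu)/\mu$, and let $\cA$ be the set of accumulation points of $w(\mu,v)$ as $\mu\downarrow0$ with $\|v\|_\infty\le\epsilon(\mu)$. Then
\[
\cA=\{\bar w(\xi):\|\xi\|_\infty\le\theta\}\quad\text{if }\theta<\infty,\qquad\cA=W^*\quad\text{if }\theta=\infty.
\]
When $W^*$ has more than one point, $\cA$ is a singleton if and only if $\epsilon(\mu)=o(\mu)$, and $\cA\subseteq W^\circ$ if and only if $\epsilon(\mu)=O(\mu)$.
\end{corollary}
\begin{proof}
The possible finite limits of $v/\mu$ are the vectors $\xi$ with $\|\xi\|_\infty\le\theta$, so part (d) settles the case $\theta<\infty$. Every $w\in W^\circ$ equals $\bar w(\xi)$ when $\xi$ is the gradient of $\vartheta-\sum_{i\in B_0}\log w_i$ at $w$. Hence, for $\theta=\infty$, the closed set $\cA\subseteq W^*$ contains $W^\circ$, and so equals $W^*$.

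By Proposition~\ref{cert}(b), $W^\circ$ is open in the affine hull of $W^*$. Consequently, $\bar w(\xi)=\bar w(0)$ only if $\xi^Tw$ is constant on $W^*$, and $W^\circ\neq W^*$ unless the compact set $W^*$ is a singleton. This gives the last two assertions.
\end{proof}

For the iterates of the IP method, Theorem~\ref{main}(c)--(e) immediately give the following.

\begin{corollary}\label{iter}
Suppose that Assumption~\ref{A2} holds.
\begin{enumerate}[\rm(a)]
\item If $\epsilon(\mu)=O(\mu)$, then $w_i^l=\Theta(\mu_l^{\alpha_i})$ and $(F(w^l)-f^*)/\mu_l\to\sum_i\alpha_i$. In particular, $B_0=\{i:w^l_i>\mu_l^{1/4}\}$ for all large $l$.
\item If $\epsilon(\mu)=o(\mu)$, then $w^l\to\bar w(0)$ and $w_i^{l+1}/w_i^l\to\gamma^{\alpha_i}$. If moreover $\Psi$ is analytic near $C^*$, then
\[
\|w^l-\bar w(0)\|=O\big(\mu_l^{2^{-d}}+\epsilon(\mu_l)/\mu_l\big).
\]
\end{enumerate}
\end{corollary}

\section{Limiting behavior for classical optimality criteria}\label{sec:classical}

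In this section, we turn to criteria (i)--(iv). Each has the form $\Psi(U)=\tr\psi(U)$ with $\psi(t)=t^p$, $p<0$, or $\psi(t)=-\log t$. Such a criterion is analytic and satisfies Assumption~\ref{A1}. In an orthonormal eigenbasis of $U$, its second derivative in the direction $H$ is $\sum_{a,b}s_{ab}h_{ab}^2$, where the $s_{ab}$ are the divided differences of $\psi'$ at the eigenvalues (see \cite[Lemma~4.1]{LP}). These are positive because $\psi''>0$.

Thus all results of Section~\ref{sec:main} hold for (i)--(iv), whatever the $A_i$ and $K$. In particular,
\begin{equation}\label{rates}
\dist(w(\mu,0),W^*)=O(\sqrt\mu),\qquad\|w(\mu,0)-\bar w(0)\|=O(\mu^{2^{-d}}).
\end{equation}
Under the nonsingularity hypothesis of Proposition~\ref{LPthm}(b), the bound \eqref{depth} gives $d\le1$. If $K$ is invertible, then $\cM(w)=KC^*K^T$ on $W^*$, so $\bar w(0)$ is the analytic center of $W^*$, that is, the maximizer of $\sum_{i\in B_0}\log w_i$. We next show that \eqref{depth} and \eqref{rates} cannot be improved in general.

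\subsection{Sharpness for c-criterion}

\begin{proposition}\label{sharp1}
For each $m\ge2$, there is a problem with c-criterion for which $r=2$, $d=m-1$, both estimates in \eqref{rates} hold with $\Theta$ in place of $O$, and $\bar w(0)$ is not the analytic center of $W^*$.
\end{proposition}
\begin{proof}
Number the coordinate vectors of $\R^m$ as $e_0,\ldots,e_{m-1}$, and put $e_m=0$. Take $K=e_0$ and the $m+1$ matrices
\[
A_{-1}=e_0e_0^T,\quad A_0=e_0e_0^T+e_1e_1^T,\quad A_j=(e_0-e_j)(e_0-e_j)^T+e_{j+1}e_{j+1}^T\quad(1\le j\le m-1).
\]
For $L=e_0+\sum_{j=1}^{m-1}s_je_j$ and $w\in\Omega$,
\[
L^T\cM(w)L=1+\sum_{j=1}^{m-1}\big[(w_{j-1}+w_j)s_j^2-2w_js_j\big].
\]
By Lemma~\ref{GM}(a), it follows that $C^*=1$ and $W^*=\{w\in\Omega:w_{-1}+w_0=1\}$. Hence $r=2$. The vector $e_0$ is a certificate with all $\sigma_i=0$, and $A_je_0=e_0-e_j$ for $j\ge1$. The recursion \eqref{cones} now gives $\cR_{j-1}={\rm span}\{e_0,\ldots,e_j\}$ and $B_j=\{j\}$ for $1\le j\le m-1$. So $d=m-1$, and $w_1(\mu,0)=\Theta(\sqrt\mu)$ shows that the first estimate is attained.

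Let $w=w(\mu,0)$. Then $L(w)$ has coordinates $s_j=w_j/(w_{j-1}+w_j)$; put $s_{d+1}=0$. With $\nu=\mu\cC(w)^2$ and $\delta=\lambda\cC(w)^2-1$, the equations \eqref{KKT} read
\[
w_{-1}\delta=\nu,\qquad w_0(\delta-s_1^2)=\nu,\qquad w_j(\delta+2s_j-s_j^2-s_{j+1}^2)=\nu\quad(1\le j\le d).
\]
In terms of $\beta_j:=w_{j-1}s_j^2/\nu$, they become
\[
\frac{w_0}{w_{-1}}=1+\beta_1,\qquad2\beta_j-\beta_{j+1}=1-\eta_j,\qquad\text{where }\eta_j:=\frac{w_j}{w_{-1}}+\beta_j\frac{w_j}{w_{j-1}}>0.
\]
Backward induction from $\beta_{d+1}=0$ gives $\beta_j\le1$. By Theorem~\ref{main}(c), $w_j/w_{j-1}=\Theta(\mu^{2^{-j}})$. Hence $\eta_j\to0$, so $\liminf\beta_j\ge\frac12$ and $\eta_j=\Theta(\mu^{2^{-j}})$ for $1\le j\le d$. Solving the recursion, we obtain
\[
\frac{w_0}{w_{-1}}=2-2^{-d}-\sum_{j=1}^d2^{-j}\eta_j.
\]
This ratio tends to $2-2^{-d}$ with error $\Theta(\mu^{2^{-d}})$, whereas it equals $1$ at the analytic center.
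\end{proof}

\subsection{Sharpness for A-, D- and $p$th mean criteria}

All the exponents also occur in ordinary regression models, where each $A_i$ has rank one.

\begin{proposition}
For each $m\ge2$, there are rank-one matrices $A_i$ and $K\in\R^{m\times2}$ for which $r=2$ and $d=m-1$ under each of the A-, D- and $p$th mean criteria.
\end{proposition}
\begin{proof}
Let $K=(e_1\ e_2)$. Put $f_j=e_{j+2}$ for $1\le j\le m-2$, and $f_0=f_{m-1}=0$. Choose distinct unit vectors $b_1,\ldots,b_{m-1}$, each a combination of $e_1$ and $e_2$ with positive coefficients. Take the matrices $aa^T$, where $a$ runs through $e_1$, $e_2$ and
\[
a_j^\pm=b_j+f_{j-1}\pm f_j\qquad(1\le j\le m-1).
\]
We have $\tr\cC(w)\le\tr(K^T\cM(w)K)=1$, and $\nabla\Psi(I/2)$ is a negative multiple of $I$. Thus the design with weight $\frac12$ on each of $e_1,e_2$ is optimal, $C^*=I/2$, and $L=K$ is a certificate with all $\sigma_i=0$. Every optimal $w$ satisfies $K^T\cM(w)K=I/2$, and the off-diagonal entry forces the weights of all $a_j^\pm$ to vanish. So $r=2$.

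For $z\ge0$ and $1\le l\le m-2$, the row
\[
f_l^T\cM(z)K=\big[(z_l^+-z_l^-)b_l+(z_{l+1}^++z_{l+1}^-)b_{l+1}\big]^TK
\]
vanishes exactly when $z_l^+=z_l^-$ and $z_{l+1}^\pm=0$. By induction on $j=1,\ldots,m-1$, we get $\cR_{j-1}={\rm span}\{e_1,\ldots,e_{j+1}\}$, and $B_j$ consists of the indices of $a_j^\pm$.
\end{proof}

\section{A criterion whose central path does not converge}\label{sec:counter}

In this section, we show that Assumption~\ref{A2} cannot be dropped from Theorem~\ref{main}(d), or even replaced by strict convexity. The example is in the spirit of \cite{GGK}.

\begin{proposition}
There is a problem \eqref{design} with $m=n=4$ and $k=3$ such that $\Psi$ is positive, strictly convex and satisfies Assumption~\ref{A1}, some optimal moment matrix is positive definite, and $w(\mu,0)$ has no limit as $\mu\downarrow0$.
\end{proposition}
\begin{proof}
For $j\ge1$, let $\theta_j=0$ if $j$ is odd and $\theta_j=1$ if $j$ is even. Define positive definite forms on $\R^2$ by
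\[
Q_j(z)=(z_1+\theta_jz_2/j)^2+z_2^2/j^2.
\]
We first construct a strictly convex $C^2$ function $\varphi$ on $\R^2$ and numbers $0<\delta_j\le j^{-2}$ such that $\varphi$ is minimized at $0$, its first partial derivatives lie in $[-1,1]$, and
\begin{equation}\label{boxes}
\varphi=Q_j\quad\text{on }P_j:=\{(\delta_jY,\,j\delta_jZ):1/j\le Y,Z\le j\}.
\end{equation}

Start with $\varphi_1(z)=\phi(z_1)+\phi(z_2)$, where $\phi$ is smooth, $\phi''>0$, $|\phi'|\le1$ and $\phi(t)=t^2$ near $0$. Fix a smooth $\zeta:\R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Suppose that $\varphi_j$ is smooth, has a positive definite Hessian, and equals $Q_j$ on an open disc about $0$. Choose $\delta_j$ so that this disc contains $P_j$. Then choose a smaller closed disc about $0$, of radius $\varrho_j\le1/j$, that misses $P_1,\ldots,P_j$. Let $\varphi_{j+1}=\varphi_j$ outside the smaller disc, and inside it let
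\[
\varphi_{j+1}(z)=Q_j(z)+\zeta\big(\varepsilon_j\log(\varrho_j/\|z\|)\big)\,(Q_{j+1}(z)-Q_j(z)),\qquad\varphi_{j+1}(0)=0.
\]
For $0<\varepsilon_j\le1$, the cutoff factor has gradient $O(\varepsilon_j/\|z\|)$ and Hessian $O(\varepsilon_j/\|z\|^2)$, with constants independent of $j$. On the smaller disc, $\nabla^2\varphi_{j+1}$ is therefore within $O(\varepsilon_j)$ of a convex combination of $\nabla^2Q_j$ and $\nabla^2Q_{j+1}$. Choose $\varepsilon_j\le1/j$ so small that it is positive definite. Since $\varphi_{j+1}=Q_{j+1}$ near $0$, the induction continues.

Outside any neighborhood of $0$, the sequence $\{\varphi_j\}$ is eventually constant. Its limit $\varphi$ satisfies \eqref{boxes} and has a positive definite Hessian away from $0$. As $z\to0$, we have $\varphi(z)=O(\|z\|^2)$, $\nabla\varphi(z)=O(\|z\|)$ and $\nabla^2\varphi(z)\to\diag(2,0)$. So $\varphi$ is $C^2$, strictly convex and minimized at $0$. Each partial derivative is monotone in its own variable and agrees with that of $\varphi_1$ far from $0$, so it lies in $[-1,1]$.

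Now let $\Psi=\exp\Psi_0$ on $\cS^3_{++}$, where
\[
\Psi_0(U)=3(5-\tr U)+\varphi(u_{22}-1,u_{33}-1)+\sqrt{1+u_{12}^2+u_{13}^2+u_{23}^2}+\max\{\tr(U^{-1})-3,0\}^3.
\]
Each term is convex and $C^2$. The two middle terms have gradients of spectral norm at most $1$, and the last term is decreasing. Hence $\nabla\Psi_0\preceq-I$, and Assumption~\ref{A1} holds. If $\Psi$ is affine on a segment, then the convex function $\Psi_0=\log\Psi$ must be constant there, and each of its terms must be affine. Only $u_{11}$ can then vary along the segment, and $\nabla\Psi_0\preceq-I$ rules this out. Thus $\Psi$ is strictly convex.

Take $K=(e_1\ e_2\ e_3)$, and define the positive semidefinite matrices $A_1,\ldots,A_4$ by
\[
\cM(w)=\begin{pmatrix}3-w_3-w_4&0&0&w_3\\0&1+w_3&0&0\\0&0&1+w_4&0\\w_3&0&0&w_2+w_3\end{pmatrix}\qquad(w\in\Omega).
\]
With the convention $0/0=0$, we get
\[
\cC(w)=\diag\Big(3-w_3-w_4-\frac{w_3^2}{w_2+w_3},\,1+w_3,\,1+w_4\Big)\succeq I,\qquad
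\log F(w)=1+\frac{3w_3^2}{w_2+w_3}+\varphi(w_3,w_4).
\]
In particular, $A_2\succ0$ is an optimal moment matrix.

Let $w^j$ minimize $\delta_j^{-2}\log F(w)-\sum_i\log w_i$ over the positive designs. By \eqref{KKT}, $w^j=w(\mu_j,0)$ with $\mu_j=\delta_j^2F(w^j)\to0$. Substitute $(w_2,w_3,w_4)=(X,\delta_jY,j\delta_jZ)$. By \eqref{boxes}, up to additive constants, these convex objectives converge locally uniformly on $(0,1)\times(0,\infty)^2$ to
\[
3Y^2/X+(Y+\theta Z)^2+Z^2-\log\big(X(1-X)YZ\big),
\]
where $\theta=0$ along odd $j$ and $\theta=1$ along even $j$. Each limit is strictly convex with compact level sets, so the minimizers converge to its minimizer. That point satisfies
\[
\frac{3Y^2}{X^2}=\frac1{1-X}-\frac1X,\qquad2\theta Z=\frac1Y-2Y-\frac{6Y}X .
\]
Thus $X$ determines $Y$ and then $\theta Z$. Since $Z>0$, the two values of $\theta$ give different values of $X$. Hence $\{w_2^j\}$ has two distinct accumulation points.
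\end{proof}

\section{Concluding remarks}\label{sec:end}

In this paper we have described the outer iterations of the IP method for \eqref{design} without assuming nonsingularity or strict complementarity. For the classical criteria, the central path approaches the optimal value at rate $\mu$ and the optimal set at rate $\sqrt\mu$ or better. It may nevertheless approach its own limit as slowly as $\mu^{2^{-(m-1)}}$.

The constant $\kappa$ and the onset of the asymptotic regime depend on the data, and we have not estimated them. Nor have we counted inner Newton steps. Finally, Corollary~\ref{tol} concerns all points accepted by a stopping test. It does not decide whether the particular points produced by Newton's method converge when $\epsilon(\mu)$ is proportional to $\mu$.

\section*{Appendix}

This appendix contains the proof of Theorem~\ref{main}. We use Gordan's theorem in the following form: if no nontrivial nonnegative combination of finitely many linear forms vanishes on a finite-dimensional space, then some point of that space makes all the forms positive.

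\begin{proof}
We first prove parts (a) and (b). Let $w=w(\mu,v)$. By convexity and \eqref{KKT},
\[
f^*\ge F(w)+\nabla F(w)^T(w^*-w)=F(w)+\mu\sum_i\frac{w_i^*}{w_i}-n\mu+v^T(w^*-w).
\]
This gives the inequality in (a). Unlike the corresponding argument in \cite{LP}, it needs no derivative or multiplier at $w^*$. Accumulation points are optimal because $F$ has compact level sets. If $\|v\|_\infty\le\theta\mu$, then $w_i\ge w_i^*/(n+2\theta)$ for all $i$, and choosing $w^*\in W^\circ$ completes the proof of (a). Part (b) follows from (a) and Proposition~\ref{cert}(c).

We prove the remaining parts in six steps.

\medskip\noindent\emph{Step 1: choice of certificate.}
Let $L$ be the certificate used in \eqref{cones}, and suppose that $T:=\{i\in B_\infty:\sigma_i(L)=0\}$ is nonempty. Since $\cZ_{d+1}=\{0\}$, Gordan's theorem gives a matrix $D$ with $\range(D)\subseteq\cR_d^\perp$ and $\ip{A_iL}{D}<0$ for all $i\in T$. We have $K^TD=0$ because $\range(K)\subseteq\cR_0$, and $A_iD=0$ for $i\notin B_\infty$. Thus $L^*=L+\varepsilon D(S^*)^{-1}$ lies in $\cL$, and
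\[
\sigma_i(L^*)=\sigma_i(L)-2\varepsilon\ip{A_iL}{D}-\varepsilon^2\tr(D^TA_iD(S^*)^{-1}).
\]
Take $\varepsilon>0$ small, or take $L^*=L$ if $T$ is empty. We obtain a certificate with
\[
\sigma_i^*:=\sigma_i(L^*)>0\quad\Longleftrightarrow\quad i\in B_\infty.
\]
Since $A_iL^*=A_iL$ for $i\notin B_\infty$, replacing $L$ by $L^*$ does not change the cones $\cZ_j$.

\medskip\noindent\emph{Step 2: a dual barrier problem.}
Let $\cY$ be the space of triples $y=(\tau,H,D)\in\R\times\cS^k\times\R^{m\times k}$ with $K^TD=0$. Define $\ell_0(y)=\tau-\ip{C^*}{H}$ and, for $1\le i\le n$,
\[
\ell_i(y)=\tau-\ip{L^{*T}A_iL^*}{H}-2\ip{A_iL^*}{D},\qquad q_i(y)=\tr(D^TA_iD(S^*)^{-1}).
\]
The quadratic form $q_i$ is nonnegative, and it vanishes exactly when $A_iD=0$. For $H$ near $0$, the formulas
\[
\lambda=\ip{S^*}{C^*}+\tau,\qquad S=S^*+H\succ0,\qquad L=L^*+DS^{-1}
\]
define a diffeomorphism onto an open subset of $\R\times\cS^k\times\cL$. We set
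\begin{equation}\label{gi}
g_i(y):=\lambda-\ip{S}{L^TA_iL}=\sigma_i^*+\ell_i(y)-\tr(D^TA_iDS^{-1}).
\end{equation}

By Assumption~\ref{A2} and the inverse function theorem, there is a $C^1$ map $\Gamma$, defined near $0$, with $\Gamma(0)=C^*$ and $-\nabla\Psi(\Gamma(H))=S^*+H$. Let
\[
\rho(H):=f^*-\Psi(\Gamma(H))-\ip{S^*+H}{\Gamma(H)-C^*}.
\]
Then $\nabla\rho(H)=C^*-\Gamma(H)$. So $\rho$ is $C^2$, with $\rho(0)=0$, $\nabla\rho(0)=0$ and $\nabla^2\rho(0)=\nabla^2\Psi(C^*)^{-1}$. It is analytic near $0$ if $\Psi$ is analytic near $C^*$.

We claim that if $y$ is a stationary point of
\[
G_{\mu,v}(y):=\ell_0(y)+\rho(H)-\mu\sum_{i=1}^n\log(g_i(y)-v_i),
\]
then $w=w(\mu,v)$ satisfies
\begin{equation}\label{recover}
w_i=\frac{\mu}{g_i(y)-v_i},\qquad F(w)-f^*=n\mu+v^Tw-\ell_0(y)-\rho(H).
\end{equation}
Indeed, define $w>0$ by the first formula. Stationarity in $\lambda$, $S$ and $L\in\cL$ gives, respectively,
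\[
e^Tw=1,\qquad L^T\cM(w)L=\Gamma(H),\qquad\range(\cM(w)L)\subseteq\range(K).
\]
As $L^TK=I$, the last two relations yield $\cM(w)L=K\Gamma(H)$. By Lemma~\ref{GM} and $\cM(w)\succ0$, we get $\cC(w)=\Gamma(H)$, $L(w)=L$ and $\partial F(w)/\partial w_i=g_i(y)-\lambda$. Hence \eqref{KKT} holds and $w=w(\mu,v)$. The second formula in \eqref{recover} follows from the definition of $\rho$ and the identities
\[
\lambda-\ip{S}{\Gamma(H)}=\sum_iw_ig_i(y)=n\mu+v^Tw,\qquad\lambda-\ip{S}{C^*}=\ell_0(y).
\]

\medskip\noindent\emph{Step 3: decomposition of $\cY$.}
Put $\cN_{-1}=\cV_{-1}=\cY$ and
\begin{align*}
\cN_j&=\{(0,0,D):\range(D)\subseteq\cR_j^\perp\}&&(0\le j\le d),\\
\cV_j&=\{y\in\cN_{j-1}:\ell_i(y)=0\text{ for all }i\in B_j\}&&(0\le j\le d+1).
\end{align*}
Then $\cY\supseteq\cV_0\supseteq\cN_0\supseteq\cV_1\supseteq\cdots\supseteq\cV_d\supseteq\cN_d=\cV_{d+1}$. For $0\le j\le d+1$, let $\cE_j$ be the orthogonal complement of $\cV_j$ in $\cV_{j-1}$, and let $\cE_\infty=\cN_d$. Each $x\in\cY$ decomposes uniquely as
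\[
x=x_0+\cdots+x_{d+1}+x_\infty,\qquad x_j=(\tau_j,H_j,D_j)\in\cE_j .
\]

Write $\cZ_0:=W^*$. Comparing coefficients shows that $\sum_iz_i\ell_i=\ell_0$ if and only if $e^Tz=1$ and $\cM(z)L^*=KC^*$. By Proposition~\ref{cert}(b) and \eqref{cones}, a vector $z\ge0$ supported in $B_j\cup\cdots\cup B_d$ therefore belongs to $\cZ_j$ if and only if
\begin{equation}\label{member}
\sum_iz_i\ell_i=\ell_0\ \text{ on }\cY\quad(j=0),\qquad\sum_iz_i\ell_i=0\ \text{ on }\cN_{j-1}\quad(1\le j\le d).
\end{equation}
For $0\le j\le d$, fix $z^j\in\cZ_j$ with support exactly $B_j$; it exists by convexity. Applying \eqref{member} to $z^0$ shows that $\ell_0$ vanishes on $\cV_0$. We need two properties of this decomposition.

\begin{enumerate}
\item[(P1)] For each $0\le j\le d$, there is $y^j\in\cE_j$ with $\ell_i(y^j)>0$ for all $i\in B_j$.
\item[(P2)] Suppose that $\ell_0(x_0)\le0$ and $H_1=0$, that $\ell_i(x_j)\ge0$ and $q_i(x_{j+1})=0$ for all $i\in B_j$, $0\le j\le d$, and that $q_i(x_\infty)=0$ for all $i\in B_\infty$. Then $x=0$.
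\end{enumerate}

For (P1), it is enough to find such a point in $\cV_{j-1}$, because the forms in question vanish on $\cV_j$. For $j=0$, take $(1,0,0)$. Suppose that no such point exists for some $j\ge1$. By Gordan's theorem, there is a nonzero $z\ge0$, supported in $B_j$, with $\sum_iz_i\ell_i=0$ on $\cV_{j-1}$. By the definition of $\cV_{j-1}$, there is then a vector $b$ supported in $B_{j-1}$ with $\sum_i(z_i+b_i)\ell_i=0$ on $\cN_{j-2}$. For small $\varepsilon>0$, the vector $z^{j-1}+\varepsilon(z+b)$ is nonnegative, so it lies in $\cZ_{j-1}$ by \eqref{member}. Its support meets $B_j$, which contradicts the definition of $B_{j-1}$.

For (P2), the relation $\sum_iz_i^0\ell_i(x_0)=\ell_0(x_0)\le0$ forces $\ell_i(x_0)=0$ for all $i\in B_0$. So $x_0\in\cV_0\cap\cE_0=\{0\}$. Next let $1\le j\le d+1$. We have $A_iD_j=0$ for $i\in B_{j-1}$, and this implies $x_j\in\cN_{j-1}$. Indeed, for $j\ge2$ we already have $x_j\in\cN_{j-2}$, while for $j=1$ we have $H_1=0$ and $\tau_1=\ell_0(x_1)=0$. If $j\le d$, then \eqref{member} gives $\sum_iz_i^j\ell_i(x_j)=0$, whence $x_j\in\cV_j$. If $j=d+1$, then $x_j\in\cN_d=\cV_j$. In both cases $x_j\in\cV_j\cap\cE_j=\{0\}$. Finally, $x_\infty\in\cN_d$ satisfies $A_iD_\infty=0$ for every $i$, so $x_\infty=0$ because $\sum_iA_i\succ0$.

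\medskip\noindent\emph{Step 4: the limit problem.}
Define the concave functions
\[
h_i(x)=\begin{cases}\ell_i(x_j)-q_i(x_{j+1}),&i\in B_j,\ 0\le j\le d,\\ \sigma_i^*+\ell_i(x_\infty)-q_i(x_\infty),&i\in B_\infty,\end{cases}
\]
and put $R(x)=\frac12\ip{H_1}{\nabla^2\rho(0)H_1}$. For $\xi\in\R^n$, and for $w$ with positive entries on $B_0$, consider the closed convex functions
\begin{align*}
J_\xi(x)&=\ell_0(x_0)+R(x)-\sum_{i\in B_0}\log(h_i(x)-\xi_i)-\sum_{i\notin B_0}\log h_i(x)&&(x\in\cY),\\
I_w(x)&=R(x)+\sum_{i\in B_0}w_iq_i(x_1)-\sum_{i\notin B_0}\log h_i(x)&&(x\in\cV_0).
\end{align*}
We claim that each has a unique minimizer, at which its Hessian is positive definite.

The domains are nonempty. To see this, take $x_\infty=x_{d+1}=0$, and choose $x_j$ as a sufficiently large multiple of $y^j$ in the order $j=d,d-1,\ldots,0$, omitting $j=0$ for $I_w$.

Let $\bar x$ be a point of the domain, and suppose that the function is nonincreasing along the ray $\bar x+sx$, $s\ge0$. The argument of each logarithm is a concave quadratic in $s$ that stays positive. So its $q_i$-term vanishes at $x$, and its $\ell_i$-term is nonnegative at $x$. The logarithms then contribute only $O(\log s)$. This forces the remaining quadratic terms to vanish at $x$, and then $\ell_0(x_0)\le0$. By (P2), $x=0$. A closed proper convex function with no direction of recession attains its minimum \cite[Theorem~27.2]{Roc}.

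Similarly, suppose that the second derivative at $\bar x$ in a direction $x$ is zero. Then $H_1=0$, all the $q_i$-terms vanish at $x$, and consequently $\ell_i(x_j)=0$ for $i\in B_j$, $0\le j\le d$. Thus $\ell_0(x_0)=0$ by \eqref{member}, and (P2) again gives $x=0$. This proves the claim.

Denote the minimizer of $J_\xi$ by $x(\xi)$, and define
\begin{equation}\label{theta}
\vartheta(w):=-\min_{x\in\cV_0}I_w(x).
\end{equation}
This function is convex, being a supremum of affine functions of $w$. By the implicit function theorem it is smooth, with $\partial\vartheta/\partial w_i=-q_i(x_1)$ for $i\in B_0$, where $x$ minimizes $I_w$. For $w\in W^\circ$, it depends on $w$ only through $\cM(w)$, since $\sum_iw_iq_i(x_1)=\tr(D_1^T\cM(w)D_1(S^*)^{-1})$. If $d=0$, the logarithms in $I_w$ do not involve $x_1$. The minimizer then has $x_1=0$, and $\vartheta$ is constant.

\medskip\noindent\emph{Step 5: rescaling, and proof of part \rm(c).}
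For real $t\neq0$, let $t_j=t^{2^{d+1-j}}$ for $0\le j\le d+1$, and $t_\infty=1$. Set
\[
\mu=t_0,\qquad v=\mu\xi,\qquad y=(\tau,H,D)=\sum_{j=0}^{d+1}t_jx_j+x_\infty .
\]
The map $x\mapsto y$ is a linear bijection, and $t_j=t_{j+1}^2=\mu^{2^{-j}}$ for $j\le d$. Let $i\in B_j$ with $j\le d$. Since $\ell_i$ vanishes on $\cV_j$ and $A_i^{1/2}D$ vanishes on $\cN_j\supseteq\cV_{j+1}$, we have
\[
\frac{\ell_i(y)}{t_j}=\ell_i(x_j)+\sum_{l<j}\frac{t_l}{t_j}\ell_i(x_l),\qquad
\frac{A_i^{1/2}D}{t_{j+1}}=A_i^{1/2}D_{j+1}+\sum_{l\le j}\frac{t_l}{t_{j+1}}A_i^{1/2}D_l .
\]
All ratios in the sums are positive integer powers of $t$. Likewise, $\ell_0(y)=\mu\ell_0(x_0)$ and $H=t_1\tilde H$, where $\tilde H=H_1+t_1H_0$. In view of \eqref{gi}, the functions
\[
\hat h_i(x,t,\xi):=\frac{g_i(y)-\mu\xi_i}{t_j}\qquad(i\in B_j,\ j\in\{0,\ldots,d,\infty\})
\]
therefore extend analytically to $t=0$. There they equal $h_i(x)-\xi_i$ for $i\in B_0$, and $h_i(x)$ otherwise. Moreover,
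\[
\frac{\rho(H)}{\mu}=\frac{\rho(t_1\tilde H)}{t_1^2}=\int_0^1(1-s)\ip{\tilde H}{\nabla^2\rho(st_1\tilde H)\tilde H}\,ds
\]
extends continuously to $t=0$, with value $R(x)$. Its gradient and Hessian in $\tilde H$ are $\int_0^1\nabla^2\rho(st_1\tilde H)\tilde H\,ds$ and $\nabla^2\rho(t_1\tilde H)$, which are also continuous at $t=0$. The extension is analytic if $\rho$ is.

It follows that the function
\[
J(x,t,\xi):=\ell_0(x_0)+\frac{\rho(H)}\mu-\sum_{i=1}^n\log\hat h_i(x,t,\xi)
\]
satisfies $J(x,0,\xi)=J_\xi(x)$, and that $\nabla_xJ$ and $\nabla_x^2J$ are jointly continuous near $(x(\bar\xi),0,\bar\xi)$ for any fixed $\bar\xi$. By Step~4 and the implicit function theorem with continuous parameters, the equation $\nabla_xJ=0$ has a continuous solution $x(t,\xi)$ for $(t,\xi)$ near $(0,\bar\xi)$. It satisfies $x(0,\xi)=x(\xi)$, because $J_\xi$ has only one stationary point. It is analytic if $\Psi$ is analytic near $C^*$.

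For $t\ne0$, the function $J$ differs from $G_{\mu,v}(y)/\mu$ by a term independent of $x$. So the point $y$ corresponding to $x(t,\xi)$ is stationary for $G_{\mu,v}$, and \eqref{recover} gives
\begin{equation}\label{final}
\mu^{-\alpha_i}\,w_i(\mu,\mu\xi)=\frac1{\hat h_i(x(t,\xi),t,\xi)}.
\end{equation}
The left side defines $\omega_i(s,\xi)$ for $s=\mu^{2^{-d}}=t^2>0$. The right side extends it continuously to $s=0$, with a positive value. In the analytic case, the right side is analytic in $(t,\xi)$. It is even in $t$, because \eqref{final} holds for both signs of $t$. Hence it is analytic in $(t^2,\xi)$. This proves part (c).

\medskip\noindent\emph{Step 6: proof of parts {\rm(d)} and \rm(e).}
Let $\mu\downarrow0$ and $v/\mu\to\xi$, and write $x=x(\xi)$. By \eqref{final}, $w(\mu,v)$ converges to the vector $\bar w$ with
\[
\bar w_i=\frac1{h_i(x)-\xi_i}\quad(i\in B_0),\qquad\bar w_i=0\quad(i\notin B_0).
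\]
By part (a), $\bar w\in W^\circ$. Stationarity of $J_\xi$ along $\cV_0$ says precisely that $x-x_0$ is stationary for $I_{\bar w}$, and hence minimizes it. For $i\in B_0$, the $i$th partial derivative at $\bar w$ of the objective in part (d) is therefore
\[
-q_i(x_1)-\frac1{\bar w_i}-\xi_i=-\ell_i(x_0).
\]
By \eqref{member}, $\sum_i(w_i-\bar w_i)\ell_i(x_0)=0$ for every $w\in W^*$. Thus $\bar w$ is the unique minimizer of this strictly convex objective over $W^\circ$. This proves part (d).

For part (e), we may pass to a subsequence along which $v/\mu\to\xi$. Then \eqref{recover} gives
\begin{equation}\label{gap}
\frac{F(w(\mu,v))-f^*}{\mu}\ \longrightarrow\ n+\xi^T\bar w-\ell_0(x_0)-R(x).
\end{equation}
For $s$ near $1$, replace $x_j$ by $s^{2^{-j}}x_j$ for $0\le j\le d+1$, keeping $x_\infty$ fixed. This multiplies $\ell_0(x_0)+R(x)$ by $s$, multiplies $h_i(x)$ by $s^{2^{-j}}$ for $i\in B_j$, $j\le d$, and leaves the other $h_i$ unchanged. Since $x$ minimizes $J_\xi$, differentiating at $s=1$ yields
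\[
\ell_0(x_0)+R(x)=\sum_{i\in B_0}\frac{h_i(x)}{h_i(x)-\xi_i}+\sum_{j=1}^d2^{-j}|B_j|=\xi^T\bar w+\sum_{j=0}^d2^{-j}|B_j| .
\]
Substituting this into \eqref{gap} proves part (e).
\end{proof}

\end{document}
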